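# Faster Residual Approximation of the Least Trimmed Squares Estimator in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The least trimmed squares (LTS) estimator of $n$ points in $\mathbb{R}^d$ is the hyperplane, with intercept, for which the sum of the $h$ smallest squared residuals is least. Mount, Netanyahu, Piatko, Silverman and Wu approximate this sum within a factor $1+\varepsilon$ in time $\widetilde O((n^d/h)\,\varepsilon^{-d})$. We show that the exponent of $\varepsilon$ need not depend on the dimension. We keep their assumptions: $d$ is fixed, the points are in general position, and $1/\varepsilon$ is polynomially bounded in $n$. Our randomized algorithm runs in time $\widetilde O((n^d/h)/\varepsilon)$, and in time $\widetilde O((n^d/h)/\sqrt\varepsilon)$ if $\varepsilon\ge h^{-1/3}$. For $d\ge3$ and $h\ge n/2$ we also obtain time $\widetilde O(n+(n-h)^{d-1}/\sqrt\varepsilon+\varepsilon^{-4d})$. Both algorithms retain exactly $h$ points and succeed with high probability.

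**Keywords** Robust regression · Least trimmed squares · Approximation algorithms · Zone theorem · Cuttings

## 1 Introduction

Let $P$ be a set of $n$ points $p=(x_p,y_p)\in\mathbb{R}^{d-1}\times\mathbb{R}$. In linear regression with intercept we fit a hyperplane $\beta=(a,b)$ to $P$, where $a\in\mathbb{R}^{d-1}$ is the *slope*. The *residual* of $p$ is $r_p(\beta)=y_p-a\cdot x_p-b$. One bad point can ruin a least squares fit, and Rousseeuw [18] proposed to leave the largest residuals out of the sum. For a trimming parameter $d<h\le n$, the *LTS cost* of $\beta$ is

$$F(\beta)=\min_{S\subseteq P,\ |S|=h}\ \sum_{p\in S}r_p(\beta)^2 .$$

The *LTS estimator* minimizes $F$. We write $\Delta$ for the minimum and $k=n-h$ for the number of outliers. An *$\varepsilon$-residual approximation* is a hyperplane $\beta$ with $F(\beta)\le(1+\varepsilon)\Delta$.

Hössjer [10] computed the estimator in the plane in $O(n^2\log n)$ time. Mount et al. [16] reduced this to $O(n^2)$ and gave an $O(n^{d+1})$ algorithm for $d\ge 3$; see also Klouda [12]. Practical methods include the Fast-LTS heuristic [19] and branch-and-bound, for LTS itself [17] and for a penalized variant [15].

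To our knowledge, the best worst-case time bound for residual approximation in fixed dimension is Theorem 3 of [16], which is $\widetilde O((n^d/h)\varepsilon^{-d})$. Here $\widetilde O$ hides factors polylogarithmic in $n$. The factor $\varepsilon^{-d}$ is costly. For $h=\Theta(n)$, the bound is no better than that of the exact algorithm once $\varepsilon\le n^{-2/d}$.

Our results are summarized in Table 1. In Sect. 2 we replace $\varepsilon^{-d}$ by $1/\varepsilon$, and by $1/\sqrt\varepsilon$ when $\varepsilon\ge h^{-1/3}$ (Theorem 1). For example, if $h=\Theta(n)$, then relative error $n^{-1/3}$ costs $\widetilde O(n^{d-5/6})$ time. The previous bound for this accuracy was $O(n^{d+1})$ for every $d\ge6$. In Sect. 3 we show that, for $d\ge3$ and $h\ge n/2$, the term $n^{d-1}$ can be replaced by $k^{d-1}$, at an additive cost of $n+\varepsilon^{-4d}$ (Theorem 2).

**Table 1** Time to compute an $\varepsilon$-residual approximation, up to polylogarithmic factors

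| Range | Mount et al. [16] | This paper | Theorem |
|---|---|---|---|
| $d\ge2$ | $(n^d/h)/\varepsilon^{d}$ | $(n^d/h)/\varepsilon$ | 1 |
| $d\ge 2$, $\varepsilon\ge h^{-1/3}$ | $(n^d/h)/\varepsilon^{d}$ | $(n^d/h)/\sqrt\varepsilon$ | 1 |
| $d\ge3$, $h\ge n/2$ | $n^{d-1}/\varepsilon^{d}$ | $n+k^{d-1}/\sqrt\varepsilon+\varepsilon^{-4d}$ | 2 |

Theorem 6 of [16] reduces affine degeneracy testing for $\Theta(k)$ points in $\mathbb{R}^{d-1}$ to residual approximation. This gives a conditional lower bound of $\Omega(k^{d-1})$, and Theorem 2 has the same exponent. We use that bound only as a point of comparison, since the related 3SUM conjecture has recently been refuted [2].

In terms of technique, the closest work is [16], which builds on Erickson, Har-Peled and Mount [9]. From it we take the idea of forcing the hyperplane through a vertical translate of a random input point. The algorithm of [16] then rounds the residuals to about $1/\varepsilon$ values and searches an arrangement of about $n/\varepsilon$ hyperplanes. This is the source of the exponent $d$.

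We work instead with the parameter $m\approx\Delta/w^2$, where $w$ is the largest absolute inlier residual at the optimum. Only $O(m)$ inliers have residuals comparable to $w$, so the zone theorem reduces the problem to subproblems of size $\widetilde O(m)$. For small $m$ we solve these exactly. For large $m$ the permitted error is large compared with $w^2$, and a coarser search suffices. The two costs balance at $m=1/\sqrt\varepsilon$.

The first step of Sect. 3 follows work on robust coresets, namely the peeling of Agarwal, Har-Peled and Yu [1] and the sensitivity flattening of In, Li, Woodruff and Wu [11]. In fixed dimension the latter gives a weighted coreset of size $\widetilde O(k/\varepsilon+\varepsilon^{-2})$. It therefore already suggests the bound $\widetilde O(n+k^{d-1})$ for constant $\varepsilon$. However, substituting its size into the bound of [16] gives the term $k^{d-1}/\varepsilon^{2d-1}$, where we obtain $k^{d-1}/\sqrt\varepsilon$.

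We work on the real RAM. As in [16], $d\ge2$ is constant, $0<\varepsilon\le1$, and $1/\varepsilon\le n^{O(1)}$. Also as in [16], the input and the structures derived from it are in general position. *With high probability* (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. Throughout, $D=d-1$.

## 2 Residual Approximation

This section proves our main result.

**Theorem 1** *Let $d\ge2$ be fixed. Given $n$ points in general position in $\mathbb{R}^d$, a trimming parameter $h$, and $n^{-O(1)}\le\varepsilon\le1$, an $\varepsilon$-residual approximation to the LTS estimator can be computed w.h.p. in time*

$$\widetilde O\!\left(\frac{n^d}{h}\cdot\min\left\{\frac1\varepsilon,\ \frac1{\sqrt\varepsilon}+\frac1{\varepsilon^{3/2}h^{1/3}}\right\}\right)$$

*and space $\widetilde O(n^{d-1}/\sqrt\varepsilon)$. In particular, the time is $\widetilde O((n^d/h)/\sqrt\varepsilon)$ if $\varepsilon\ge h^{-1/3}$.*

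Sect. 2.1 reduces the problem to hyperplanes through a given point. Sect. 2.2 splits that problem into small subproblems, Sect. 2.3 solves them, and Sect. 2.4 assembles the algorithm.

We use three standard tools. A hyperplane *crosses* a simplex if it meets its interior.

- *Arrangements* [7, 8]. An arrangement of $N$ hyperplanes in $\mathbb{R}^e$ can be constructed and triangulated in $\widetilde O(N^e)$ time. The cells that meet a further hyperplane have $O(N^{e-1})$ faces in total (the zone theorem).
- *Cuttings* [4]. Given a multiset of at most $N$ hyperplanes in $\mathbb{R}^e$ and $1\le M\le N$, one can partition $\mathbb{R}^e$ into $O((N/M)^e)$ simplices, each crossed by at most $M$ of the hyperplanes. This takes $\widetilde O(M(N/M)^e)$ time, including the lists of crossing hyperplanes.
- *Range searching.* A *range* is a set defined by a Boolean combination of $O(1)$ linear inequalities. For at most $u$ points in $\mathbb{R}^d$ with weights in an abelian group, the total weights of $Q$ ranges, presented online, can be found in time $\widetilde O(T(u,Q))$ including preprocessing, where
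$$T(u,Q)=u+Q+(uQ)^{d/(d+1)}.$$

We recall how the last bound arises. A set of $v$ points has a simplicial partition into classes of size between $s$ and $2s$ with crossing number $O((v/s)^{1-1/d})$, computable in $O(v\log v)$ time if $s\ge\sqrt v$ [13]. Apply this recursively with $s\approx\sqrt{v\lambda}$ until the classes have size $\Theta(\lambda)$, which takes $O(\log\log u)$ levels. Store each class in a structure with $\widetilde O(\lambda^d)$ preprocessing time and logarithmic query time [3, Theorem 2.6]. The total time is $\widetilde O(u\lambda^{d-1}+Q(u/\lambda)^{1-1/d})$, and the best $\lambda\in[1,u]$ gives the bound.

### 2.1 Selections and Anchors

A *$j$-selection* of $V\subseteq P$ is a vector $z\in[0,1]^V$ with $\sum_pz_p=j$. We identify subsets with their indicator vectors. The *moment matrix* of $z$ is $\sum_pz_pv_pv_p^{\mathsf T}$, where $v_p=(x_p,y_p,1)$. Selections are always represented by their moment matrices. These have constant size and are additive, so the moment matrix of the points in a range is one range query.

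For an $h$-selection $z$ of $P$, let

$$\mathrm{LS}(z)=\min_\beta\sum_pz_p\,r_p(\beta)^2 .$$

This value and a minimizer $\beta_z$ can be computed from the moment matrix in constant time. Moreover $F(\beta_z)\le \mathrm{LS}(z)$, because no $h$-selection costs less than the $h$ smallest squared residuals. Refitting in this way is familiar from Fast-LTS [19].

Our algorithms list $h$-selections and return $\beta_z$ for the one with the smallest $\mathrm{LS}(z)$. It therefore suffices that the list contains one good selection. Any step that asks for a $j$-selection of a set $V$ with $j\notin[0,|V|]$ is skipped.

Fix an optimal hyperplane $\beta^*=(a^*,b^*)$ and its set $S^*$ of $h$ inliers. Write $r_p=r_p(\beta^*)$ and $w=\max_{p\in S^*}|r_p|$, and assume $\Delta>0$. Then

$$\Delta/h\le w^2\le\Delta. \tag{1}$$

The first lemma bounds the loss from choosing inliers with respect to a vertical translate of $\beta^*$.

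**Lemma 1** *Let $t\in\mathbb{R}$ and $E\ge0$, and let $z$ be an $h$-selection of $P$ with*

$$\sum_pz_p(r_p-t)^2\le\sum_{p\in S^*}(r_p-t)^2+E.$$

*Then*

(i) $\mathrm{LS}(z)\le\Delta+E+ht^2$;

(ii) *if $|t|\le w/16$, then* $\mathrm{LS}(z)\le\Delta+2E+32|t|\Delta/w$.

*Proof* The hyperplane $\beta^*$ is a least squares fit of $S^*$ with intercept, so $\sum_{S^*}r_p=0$. Hence $\sum_{S^*}(r_p-t)^2=\Delta+ht^2$, which gives (i).

For (ii), let $e_p=z_p-1$ for $p\in S^*$ and $e_p=z_p$ otherwise. Put $\Gamma=\sum_p e_pr_p^2$, so that $\mathrm{LS}(z)\le\Delta+\Gamma$. We have $\sum_pe_p=0$ and $e_p(r_p^2-w^2)\ge0$. Together with the hypothesis, this gives

$$\Gamma=\sum_p|e_p|\,|r_p^2-w^2|\qquad\text{and}\qquad\Gamma\le E+2|t|\sum_p|e_p|\,|r_p| .$$

At most $4\Delta/w^2$ inliers have $|r_p|\ge w/2$, and the others have $w^2-r_p^2\ge3w^2/4$. Therefore

$$\sum_p|e_p|=2\sum_{p\in S^*}|e_p|\le(8\Delta+3\Gamma)/w^2 .$$

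Since $|r_p|\le w+|r_p^2-w^2|/w$, it follows that $\sum_p|e_p||r_p|\le(8\Delta+4\Gamma)/w$. Thus $\Gamma\le E+16|t|\Delta/w+\Gamma/2$, which gives (ii). □

We obtain a suitable translate by the sampling step of [16, Sect. 3.3].

**Lemma 2** *Given $\Delta'\ge\Delta$ and $s>0$, we can generate $\widetilde O\big((n/h)(1+\sqrt{\Delta'/h}\,/s)\big)$ points, called anchors, such that w.h.p. one is within vertical distance $s$ of $\beta^*$.*

*Proof* At least $h/2$ inliers have $|r_p|\le\sqrt{2\Delta'/h}$. A random sample of $O((n/h)\log n)$ points contains one of them w.h.p. Translate each sample point vertically by every multiple of $s$ of absolute value at most $\sqrt{2\Delta'/h}+s$. One translate is within $s/2$ of $\beta^*$. □

The slack in this proof lets us take each anchor in general position with respect to $P$. Fix an anchor $q$. The residual of $p$ from the hyperplane through $q$ with slope $a$ is the affine function

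$$f_p(a)=y_p-y_q-a\cdot(x_p-x_q).$$

Note that $f_p(a^*)=r_p-t$, where $t=r_q(\beta^*)$. We call $|f_p(a^*)|$ the *distance* of $p$. The *cost* of a selection is $c(z)=\sum_pz_pf_p(a^*)^2$.

In the *anchored problem* $(V,j)$, the slope $a^*$ is fixed but unknown, and we must list $j$-selections of $V$. The *target* $S$ is the set of the $j$ points of $V$ with the smallest distances. A list has *error* $E$ if it contains a selection with $c(z)\le c(S)+E$.

The *graphs* of $p$ are the two hyperplanes $\omega=\pm f_p(a)$ in the space $\mathbb{R}^d$ of pairs $(a,\omega)$. We say that $p$ is *inside* at $(a,\omega)$ if $|f_p(a)|<\omega$. Let $\omega^*$ be slightly larger than the $j$th smallest distance, so that $S$ is the set of points inside at $(a^*,\omega^*)$.

Two conventions remove boundary cases. First, we restrict slopes to a symbolically large cube, and we clip cuttings to this cube and retriangulate them. All points that we construct depend on the side length through formulas of bounded degree, so comparisons take constant time.

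Second, we assume that the distances are distinct, and that $a^*$ and $(a^*,\omega^*)$ avoid the boundaries of all simplices constructed. This is harmless. The algorithms have finitely many possible runs, the hypotheses on $a^*$ in Sects. 2.2 and 2.3 are open conditions, and a small change of $a^*$ changes all costs by arbitrarily little.

### 2.2 Containers

Call $(V,j)$ *$m$-regular* if the $j$th smallest distance lies in $(1,5)$ and at most $2m$ points of $S$ have distance at least $1$. A *container* is a pair $(I,U)$ of disjoint subsets of $V$, where $U$ is given explicitly and $I$ by its moment matrix. It *captures* $S$ if $I\subseteq S\subseteq I\cup U$.

The next lemma is an analogue for zones of shallow cuttings [14], proved by random sampling in the style of [5]. For another randomized construction of zones, see [6].

**Lemma 3** *Let $|V|\le N=O(n)$ and $1\le m\le N$. W.h.p., in time $\widetilde O(m(N/m)^D)$ we can compute $\widetilde O((N/m)^D)$ containers with $|U|=O(m\log n)$, one of which captures $S$ if $(V,j)$ is $m$-regular.*

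*Proof* Let $H$ be the set of graphs of the points of $V$. Let $B$ be the product of the slope cube with $[1,5]$, and call its facet $\omega=1$ the *floor*. For $R\subseteq H$, the *zone* of $R$ consists of the cells into which $R$ divides $B$ that touch the floor. By general position, these cells are simple polytopes.

Put $L=\lceil\log_2(N/m)\rceil$ and $\pi_i=2^{i-L}/(4m)$. Draw nested samples $R_0\subseteq\dots\subseteq R_L$, where $R_i$ contains each graph independently with probability $\pi_i$. In the regular case, the vertical segment from $(a^*,\omega^*)$ to the floor meets at most $2m$ graphs. With probability at least $1/2$, none of them is in $R_L$. In that event $(a^*,\omega^*)$ lies in the zone of $R_L$.

Give each face of a zone cell a *center*, namely the centroid of a maximal affinely independent set of its vertices. Triangulate the cells by barycentric subdivision with these centers. Every simplex of a cell $C$ then has the center $o(C)$ as a vertex. W.h.p. $|R_i|=O(\pi_iN+\log n)$, and $\pi_iN\ge1/8$. By the zone theorem and simplicity, the zone of $R_i$ has $\widetilde O((\pi_iN)^D)$ simplices.

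Say that a hyperplane *separates* two points if their signs with respect to it, in $\{-,0,+\}$, differ. Pairs of points determine only $n^{O(1)}$ sets of separating graphs. By Chernoff's bound, the following holds w.h.p. for all $i$ and all pairs: if at most $d$ members of $R_i$ separate the pair, then $O(\pi_i^{-1}\log n)$ members of $H$ and $O(\log n)$ members of $R_{i+1}$ do.

For $\xi$ in a closed zone cell $C$ of $R_i$, the *list* of $\xi$ is the set of graphs that separate $\xi$ from $o(C)$. The only members of $R_i$ in this list are those through $\xi$, so the two bounds above apply to it. The list of a simplex is the union of the lists of its vertices. A graph outside this list has constant sign on the simplex.

For $i=0,\dots,L$ we compute the triangulated zone of $R_i$, the lists of its simplices, and, for each cell $C$, the moment matrix of the points inside at $o(C)$. For $i=0$, brute force takes $\widetilde O(N)$ time. Each zone cell of $R_{i+1}$ lies in a zone cell $C$ of $R_i$, and we process each such $C$ as follows.

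1. In each simplex of $C$, find the vertices of the new arrangement. To do so, try all $d$-tuples of facets of $B$ and listed members of $R_{i+1}$. Compute the list of each vertex by scanning the list of the simplex.
2. Encode the sign vector of each vertex, with respect to $R_{i+1}$ and the facets of $B$, by its $O(\log n)$ differences from that of $o(C)$. The faces around the vertex are obtained by replacing zeros with signs. Sorting these codes yields the new cells in $C$, their faces, and the vertices of each face. Keep and triangulate the cells that have a vertex on the floor.
3. Relative to $o(C)$, the list of a new center is contained in the union of the lists of the $O(1)$ vertices that define it. A list relative to the center $o(C')$ of a new cell is contained in the union of two lists relative to $o(C)$. So all new lists are found by scanning. The moment matrix at $o(C')$ is obtained from that at $o(C)$ by correcting for the graphs that separate these two points.

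This takes $\widetilde O(1/\pi_i)$ time per old simplex. Each round therefore takes $\widetilde O(N^D\pi_i^{D-1})\le\widetilde O(m(N/m)^D)$ time.

For each final simplex, let $U$ be the set of points with a graph in its list. Let $I$ be the set of the other points that are inside at the center of its cell. If the simplex contains $(a^*,\omega^*)$, then $(I,U)$ captures $S$. Repeating the construction $O(\log n)$ times completes the proof. □

### 2.3 Solving a Container

A container $(I,U)$ leaves the anchored problem $(U,j-|I|)$. We now give two algorithms for an anchored problem $(U,j)$ with $|U|\le u$, where $u=O(n^2)$.

The *walls* of $p$ are the hyperplanes $f_p(a)=i/n$ in slope space, for integers $|i|\le5n$. The two walls $f_p(a)=\pm5$ are its *outer walls*. For a simplex $\sigma$ in slope space, call $p$ *wild* if an outer wall of $p$ crosses $\sigma$, and *tame* if $|f_p|\le5$ on $\sigma$. Every other point has $|f_p|\ge5$ on $\sigma$. The *oscillation* of $p$ is $\theta_p(\sigma)=\max_\sigma f_p-\min_\sigma f_p$.

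For a simplex $\tau$ in $(a,\omega)$-space, let $G_\tau$ be the set of points of $U$ with a graph crossing $\tau$. Let $A_\tau$ be the set of points of $U$ that are inside throughout the interior of $\tau$. For fixed $a$, the value $f_p(a)$ is affine in the coordinates of $p$. Testing at the vertices thus shows that $G_\tau$, $A_\tau$ and the set of tame points are given by ranges.

Both algorithms rely on the next two lemmas.

**Lemma 4** *Let $G\subseteq U$ be given by a range and consist of points tame for $\sigma$. Let $a\in\sigma$ and $0\le j'\le|G|$. With $O(\log n)$ range queries we can find a $j'$-selection $z$ of $G$ with the following property. If $a^*\in\sigma$, then for every $j'$-element set $Y\subseteq G$,*

$$c(z)\le c(Y)+10\sum_{p\in G}|f_p(a^*)-f_p(a)|+O(n^{-2}).$$

*Proof* Let $G_i=\{p\in G:|f_p(a)|<i/n^3\}$ for $0\le i\le5n^3+1$. By binary search, find $i$ with $|G_i|\le j'\le|G_{i+1}|$. Let $z$ be the convex combination of $G_i$ and $G_{i+1}$ with total weight $j'$.

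If each $|f_p(a)|$ is rounded down to a multiple of $n^{-3}$, then $z$ is a cheapest $j'$-selection at slope $a$. Hence $\sum_pz_pf_p(a)^2\le\sum_{p\in Y}f_p(a)^2+O(n^{-2})$. Passing from $a$ to $a^*$ changes $f_p^2$ by at most $10|f_p(a^*)-f_p(a)|$. Since $z$ and $Y$ differ by at most $1$ in each coordinate, the bound follows. □

**Lemma 5** *Draw $\Theta(|U|\log n)$ walls of points of $U$ uniformly and independently, with a sufficiently large constant. W.h.p. the following holds for all simplices $\sigma$ and $\tau$. Let $G$ be the set of points of $U$, or of $G_\tau$, that are tame for $\sigma$. If $X$ sampled walls of points of $G$ cross $\sigma$, counted with multiplicity, then*

$$\sum_{p\in G}\theta_p(\sigma)\le X+2 .$$

*Proof* Let $Z$ be the number of all walls of points of $G$ that cross $\sigma$. A tame point contributes at least $n\theta_p(\sigma)-1$ to $Z$, so $\sum_G\theta_p(\sigma)\le Z/n+1$. There are at most $11n|U|$ walls. If $Z\ge n$, the expectation of $X$ is therefore at least a large constant times $(Z/n)\log n$, and Chernoff's bound gives $X\ge Z/n$ w.h.p.

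The set of walls counted by $Z$ is determined by the positions of the vertices of $\sigma$ and $\tau$ in arrangements of $O(n^2)$ hyperplanes. So there are $n^{O(1)}$ such sets, and a union bound applies. □

The first algorithm achieves an error smaller than the cost of a single point near the threshold. It treats the wild points and the sampled points exactly. The points that remain undecided then have only constant total oscillation, and a grid reduces their effect further.

**Lemma 6** *Let $1\le M\le u$ be an integer. In time $\widetilde O(T(u,u^DM))$ we can compute a list for $(U,j)$ that has error $O(1/M)$ w.h.p., provided that every point of $S$ has distance less than $5$.*

*Proof* Take all outer walls and the sample of Lemma 5. Compute a cutting of slope space into $\widetilde O((u/M)^D)$ simplices, each crossed by at most $M$ of these walls. For a simplex $\sigma$ of the cutting, call a point *active* if one of its outer or sampled walls crosses $\sigma$. At most $M$ points are active.

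In the prism $\sigma\times[0,5]$, form the arrangement of two families of hyperplanes:

- the graphs of the active points;
- the hyperplanes on which a barycentric coordinate of $a$ with respect to $\sigma$ is one of $0,1/M,\dots,1$.

Triangulate this arrangement into $\widetilde O(M^d)$ simplices $\tau$.

A point $p\in G_\tau$ is not active, so it is not wild. It has $|f_p|<5$ somewhere in $\sigma$, so it is tame. Apply Lemma 4 to $G_\tau$, with $j'=j-|A_\tau|$ and with $a$ the slope of a vertex of $\tau$. Output the sum of $A_\tau$ and the resulting selection. In all we make $\widetilde O(u^DM)$ range queries, and their cost dominates the running time.

Consider the simplex $\tau$ that contains $(a^*,\omega^*)$. We have $A_\tau\subseteq S\subseteq A_\tau\cup G_\tau$. No sampled wall of a point of $G_\tau$ crosses $\sigma$, so Lemma 5 gives $\sum_{G_\tau}\theta_p(\sigma)\le2$. Each of the $d$ barycentric coordinates differs by at most $1/M$ between $a$ and $a^*$. Hence $|f_p(a^*)-f_p(a)|\le d\,\theta_p(\sigma)/M$. Lemma 4 with $Y=S\setminus A_\tau$ bounds the error by $20d/M+O(n^{-2})=O(1/M)$. □

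The second algorithm is for larger errors. The wild points cannot simply be dropped, because some of them may be needed to reach total weight $j$. The set $U_0$ in the statement will be a proper subset of $U$ only in Sect. 3.

**Lemma 7** *Let $1\le M\le u$, and let $U_0\subseteq U$ have at most $u_0$ points, where $1\le u_0\le u$. In time*

$$\widetilde O\big(u_0^D+M(u/M)^D+T(u,(u/M)^D)\big)$$

*we can compute a list for $(U,j)$ that has error $O(M)$ w.h.p., provided that every point of $S\cup(U\setminus U_0)$ has distance less than $5$.*

*Proof* Compute a cutting as in Lemma 6, but repeat each outer wall of a point of $U_0$ a total of $\lceil u/u_0\rceil$ times. There are still $\widetilde O(u)$ walls, and hence $\widetilde O((u/M)^D)$ simplices. For a simplex $\sigma$, let $G$ be the set of tame points and $W$ the set of wild points. Then $|W|\le M$ and $|W\cap U_0|\le Mu_0/u$.

Let $j'=\max(0,j-|W|)$. Use Lemma 4 at a vertex of $\sigma$ to obtain a $j'$-selection $z^0$ of $G$. Then traverse the cells of the arrangement of the outer walls of $W\cap U_0$. During the traversal, maintain the moment matrix of

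$$W'=\{p\in W:\ p\notin U_0\text{, or }|f_p|<5\text{ on the current cell}\}.$$

Whenever $|G\cup W'|\ge j$, output the convex combination $z$ of $z^0$ and $G\cup W'$ with total weight $j$. Apart from the range queries, this takes $\widetilde O(M+(Mu_0/u)^D)$ time per simplex. The time bound follows.

Consider the simplex and the cell that contain $a^*$. There $S\subseteq G\cup W'$ and $|S\cap G|\ge j'$, so a selection $z$ is output. Lemma 5 gives $\sum_G\theta_p(\sigma)\le M+2$. Lemma 4 with $Y\subseteq S\cap G$ then gives $c(z^0)\le c(S)+O(M)$. Finally, $z-z^0$ is nonnegative, has total weight at most $M$, and is supported on points of distance at most $5$. So $c(z)\le c(z^0)+25M$. □

We can now solve the anchored problem. Define

$$\rho(m)=\min\{m,\ 1+m^{-1/3}\varepsilon^{-2/3}\}.$$

Considering $m\le\varepsilon^{-1/2}$ and $m>\varepsilon^{-1/2}$ separately shows that $\rho(m)\le2/\sqrt\varepsilon$.

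**Lemma 8** *Let $|V|\le N=O(n)$, and let $1\le m\le N$ be an integer. W.h.p., in time $\widetilde O(N^D\rho(m))$ we can compute a list for $(V,j)$ that has error $O(\varepsilon m)$ if $(V,j)$ is $m$-regular.*

*Proof* Compute the containers of Lemma 3. Solve $(U,j-|I|)$ for each of them, and add $I$ to the selections found. For a container that captures $S$, the new target is $S\cap U$, and its points have distance less than $5$. It suffices to achieve error $O(E)$, where $E=\varepsilon m$, in time $\widetilde O(m^D\rho(m))$ per container. Let $u=\Theta(m\log n)$, with $u\ge m$, bound the sizes of the sets $U$.

Suppose that $m\le\varepsilon^{-1/2}$, so that $\rho(m)=m$. Traverse the arrangement of the graphs of $U$, maintaining the moment matrix of the points inside. Output every such set that has the required size. The error is zero, and the time is $\widetilde O(m^{D+1})$.

Now suppose that $m>\varepsilon^{-1/2}$, so that $1/E<m$. If $E\le1$, apply Lemma 6 with $M=\lceil1/E\rceil$. If $E>1$, apply Lemma 7 with $M=\lceil E\rceil$ and $U_0=U$. In both cases $M\le m$, the error is $O(E)$, and there are $\widetilde O(m^D/E)$ range queries. Since $d^2/(d+1)=D+1/(d+1)$, the time is

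$$\widetilde O\big(m^D+T(m,m^D/E)\big)=\widetilde O\Big(m^D\big(1+E^{-1}+m^{1/(d+1)}E^{-d/(d+1)}\big)\Big).$$

As $1/E<m$ and $d\ge2$, each of the last two terms is at most $m^{1/3}E^{-2/3}=m^{-1/3}\varepsilon^{-2/3}$, which in turn is at most $m$. So the time is $\widetilde O(m^D\rho(m))$. □

### 2.4 The Approximation Algorithm

*Proof of Theorem 1* Run the algorithm of [16, Theorem 3] with approximation parameter $1/2$. W.h.p. it finds a hyperplane of cost at most $3\Delta/2$, in time $\widetilde O(n^d/h)$ and space $\widetilde O(n^D)$. If this cost is zero, we are done.

Otherwise, by (1), we can try polylogarithmically many scalings of the $y$-axis and integers $1\le m\le32h$ so that one trial has

$$2\le w\le4\qquad\text{and}\qquad\Delta\le m\le2\Delta. \tag{2}$$

In each trial, generate the anchors of Lemma 2 with $\Delta'=m$ and

$$s=\tfrac1{48}\max\{\varepsilon,\sqrt{\varepsilon m/h}\}\le\tfrac18 .$$

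For each anchor, apply Lemma 8 to $(P,h)$ with $N=32n$. Return $\beta_z$ for the selection with the smallest $\mathrm{LS}(z)$ over all trials and anchors.

To prove correctness, consider a trial that satisfies (2) and an anchor with $|t|\le s$. The $i$th smallest distance differs from the $i$th smallest $|r_p|$ by at most $1/8$. So the $h$th smallest distance lies in $[15/8,33/8]$. Also, at most $(8/7)^2\Delta\le2m$ of the $h$ smallest distances are $1$ or more. Thus $(P,h)$ is $m$-regular, and some listed $z$ satisfies the hypothesis of Lemma 1 with $E=O(\varepsilon m)=O(\varepsilon\Delta)$.

If $s=\sqrt{\varepsilon m/h}/48$, we use part (i) of that lemma. If $s=\varepsilon/48$, we use part (ii). Either way $\mathrm{LS}(z)\le(1+O(\varepsilon))\Delta$. Dividing $\varepsilon$ by a constant at the outset gives the factor $1+\varepsilon$.

To bound the time, note that a trial has $\widetilde O((n/h)(1+J))$ anchors, where

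$$J=\min\{\varepsilon^{-1/2},\ \varepsilon^{-1}\sqrt{m/h}\}.$$

It therefore takes $\widetilde O((n^d/h)(1+J)\rho(m))$ time. Both $1+J$ and $\rho(m)$ are $O(\varepsilon^{-1/2})$, so their product is $O(1/\varepsilon)$. Taking the geometric mean of the two bounds on $J$, with weights $1/3$ and $2/3$, gives $J\le\varepsilon^{-5/6}(m/h)^{1/3}$. Hence we also have

$$(1+J)\rho(m)\le\rho(m)+J+Jm^{-1/3}\varepsilon^{-2/3}\le3\varepsilon^{-1/2}+\varepsilon^{-3/2}h^{-1/3}.$$

The anchors are processed one at a time. The space is thus bounded by the time for one anchor, which is $\widetilde O(n^D/\sqrt\varepsilon)$. □

## 3 Few Outliers

When $k$ is much smaller than $n$, most points can be declared inliers in advance. They then enter the computation only through a single moment matrix.

**Theorem 2** *Let $d\ge3$ be fixed. Given $n$ points in general position in $\mathbb{R}^d$, a trimming parameter $h=n-k\ge n/2$, and $n^{-O(1)}\le\varepsilon\le1$, an $\varepsilon$-residual approximation to the LTS estimator can be computed w.h.p. in time*

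$$\widetilde O\big(n+k^{d-1}/\sqrt\varepsilon+\varepsilon^{-4d}\big).$$

For $V\subseteq P$ with $|V|>k$, let $F_V(\beta)$ be the sum of all but the $k$ largest squared residuals in $V$. Every $h$-subset of $P$ contains at least $|V|-k$ points of $V$, so $F_V\le F$. The following lemma is a form of the sensitivity flattening of [11]. We include a direct proof for fixed dimension.

**Lemma 9** *Given $g\ge1$, in time $\widetilde O(n)$ we can compute a set $V\subseteq P$ of $\widetilde O(k+g)$ points such that, w.h.p., $|V|>k$ and*

$$r_p(\beta)^2\le F_V(\beta)/g\qquad\text{for all }\beta\text{ and all }p\in P\setminus V.$$

*The same then holds for every superset of $V$.*

*Proof* Let $K=2^{d+1}$. We first show that in any group of points we can find, in linear time, at most $d+1$ *representatives* with the following property. For every $\beta$ and every $p$ in the group, some representative has absolute residual at least $|r_p(\beta)|/K$.

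Among the vectors $v_p$ of the group, choose a basis $b_1,\dots,b_e$ of their span greedily, each time taking the vector farthest from the span of those already chosen. Write $v_p=\sum_i\alpha_ib_i$. Projecting onto the $i$th Gram–Schmidt direction gives $|\alpha_i|\le1+\sum_{l>i}|\alpha_l|$, so $\sum_i|\alpha_i|\le K$. Since $r_p(\beta)$ is linear in $v_p$, the chosen points are representatives.

Let $L=k+\lceil K^4g\rceil$. If $4L\ge n$, take $V=P$. Otherwise assign the points independently and uniformly to $4L$ groups, and add the representatives of every group to $V$. Repeat this for $O(\log n)$ rounds.

Fix $\beta$ and $p$. Let $A$ be the set of points other than $p$ with absolute residual at least $|r_p(\beta)|/K$. There are two cases.

- If $|A|<2L$, then in each round the group of $p$ avoids $A$ with probability at least $1/2$. In that event $p$ is a representative, so $p\in V$.
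- If $|A|\ge2L$, fix $2L$ points of $A$. The expected number of pairs of them that share a group is less than $L/2$. So in each round, with probability at least $1/2$, they occupy at least $L$ groups. In that event $V$ has $L$ points with absolute residual at least $|r_p(\beta)|/K^2$.

Only $n^{O(1)}$ pairs $(p,A)$ arise as $\beta$ varies. So w.h.p. the relevant event occurs in some round for every pair. If $p\notin V$, the second case must apply, and $F_V(\beta)\ge(L-k)\,r_p(\beta)^2/K^4\ge g\,r_p(\beta)^2$. Enlarging $V$ does not decrease $F_V$. □

*Proof of Theorem 2* The case $k=0$ is ordinary least squares. If $\varepsilon<h^{-1/3}$, then $n\le2\varepsilon^{-3}$, and Theorem 1 gives time $\widetilde O(\varepsilon^{-3D-1})$. So assume that $k\ge1$ and $\varepsilon\ge h^{-1/3}$.

We first estimate $\Delta$. Take $V$ from Lemma 9 with $g=1$, enlarged if necessary to $\min(n,2k+d+1)$ points. Then $F_V\le F\le(n+1)F_V$. Run the algorithm of [16, Theorem 3] on $V$, with trimming parameter $|V|-k\ge|V|/2$ and approximation parameter $1/2$. Keep the best of $O(\log n)$ runs, each stopped if it exceeds its time bound. In time $\widetilde O(n+k^D)$, this gives w.h.p. a hyperplane of cost $O(n)\Delta$. We may therefore assume that $\Delta>0$, and polylogarithmically many trials suffice to guess $\Delta$ and $w$ within a factor of $2$.

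Put $\kappa=k+\lceil1/\varepsilon\rceil$. We run the procedures for both of the following cases and return the best result.

*Case 1: $\Delta/w^2\le\kappa$.* We follow the proof of Theorem 1. A trial that satisfies (2) now has $m\le32\kappa$, so we try only such values of $m$. In each trial, compute $V$ from Lemma 9 with $g=m$, together with the moment matrix of $P\setminus V$.

For the correct trial and anchor, every $p\notin V$ has $r_p^2\le\Delta/m\le1$, and hence distance at most $9/8$. The $h$th smallest distance is at least $15/8$, so all these points belong to the target of $(P,h)$. The rest of that target is the target of $(V,|V|-k)$, which is therefore $m$-regular.

We apply Lemma 8 to $(V,|V|-k)$, with $N=\max(|V|,m)=\widetilde O(\kappa)$, and add $P\setminus V$ to each selection. The error analysis is unchanged. Since $n/h\le2$ and $\varepsilon\ge h^{-1/3}$, the time is $\widetilde O(n+\kappa^D/\sqrt\varepsilon)$.

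*Case 2: $\Delta/w^2>\kappa$.* Here we guess a scaling of the $y$-axis for which $\kappa\le\Delta\le2\kappa$. Then $w^2<2$. Use Lemma 9 to compute a set $U_0$ with $g=\kappa$ and a set $U\supseteq U_0$ with $g=\kappa/\varepsilon$. Points outside $U_0$ have $r_p^2\le2$, and points outside $U$ have $r_p^2\le2\varepsilon$.

Generate the anchors of Lemma 2 with $\Delta'=2\kappa$ and

$$s=\sqrt{\varepsilon\kappa/h}\le\sqrt{(k+2)/h}\le\sqrt2 .$$

There are $\widetilde O(1/\sqrt\varepsilon)$ of them. For each anchor, apply Lemma 7 to $(U,|U|-k)$, with $u=\widetilde O(\kappa/\varepsilon)$, $u_0=\widetilde O(\kappa)$ and $M=\lceil\varepsilon\kappa\rceil\le2\varepsilon\kappa$. Add $P\setminus U$ to each selection.

Consider an anchor with $|t|\le s$. All points of $S^*$, and all points outside $U_0$, have distance at most $2\sqrt2<5$. Since $|S^*\cap U|\ge|U|-k$, the hypothesis of Lemma 7 holds, and the target costs at most $c(S^*\cap U)$.

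The set $P\setminus U$ consists of $S^*\setminus U$ and at most $k$ other points, each of cost at most $4\varepsilon+2s^2$. As $k\le\min(h,\kappa)$, some listed $h$-selection satisfies

$$c(z)\le c(S^*)+O(M)+k(4\varepsilon+2s^2)=c(S^*)+O(\varepsilon\kappa).$$

Because $ht^2\le\varepsilon\kappa\le\varepsilon\Delta$, Lemma 1(i) gives $\mathrm{LS}(z)\le(1+O(\varepsilon))\Delta$.

We have $u/M=\widetilde O(\varepsilon^{-2})$ and $T(u,Q)=O(uQ)$. The time per anchor is therefore $\widetilde O(\kappa^D+\kappa\,\varepsilon^{-2D-1})$. Since $D\ge2$,

$$\kappa\,\varepsilon^{-2D-1}\le\kappa^2+\varepsilon^{-4D-2}\le\kappa^D+\varepsilon^{-4D-2}.$$

The two cases together take time $\widetilde O\big(n+(\kappa^D+\varepsilon^{-4D-2})/\sqrt\varepsilon\big)$. As $\kappa^D=O(k^D+\varepsilon^{-D})$, this is within the stated bound. Dividing $\varepsilon$ by a constant at the outset completes the proof. □

## 4 Conclusions

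For points in general position in fixed dimension, we have reduced the factor $\varepsilon^{-d}$ in the residual approximation of LTS to $1/\varepsilon$, and to $1/\sqrt\varepsilon$ when $\varepsilon\ge h^{-1/3}$. For $d\ge3$ and $h\ge n/2$, the running time is near-linear in $n$ apart from terms that depend only on $\varepsilon$ and the number of outliers.

Several questions remain. Does the factor $1/\sqrt\varepsilon$ suffice in Theorem 1 for all $\varepsilon$? Can the dependence on $\varepsilon$ be made purely additive? For $\varepsilon\ge h^{-1/3}$, one bottleneck of our method is the exact treatment of containers of size about $1/\sqrt\varepsilon$. Finally, we rely on the fact that a set of inliers is summarized by its moment matrix. Absolute residuals have no such summary, so our proofs do not cover the least trimmed absolute value (LTA) estimator, which is also treated in [16].
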